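\documentclass[10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\Bl}{\mathfrak{B}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\rank}{rank}
\newcommand{\eop}{\null\hfill$\blacksquare$}
\newcommand{\eoe}{\null\hfill$\square$}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\begin{document}

\title{Hybrid feedback through nonminimum-phase and
infinite-dimensional actuators for plants with bounded motions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We carry global hybrid stabilization through linear actuators that need
be neither minimum phase nor finite dimensional. The plant is control
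affine, evolves on a manifold, has a controllable linearization at the
target, and has bounded motions under integrable inputs. The actuator is
square and exponentially stable, with a nonsingular transfer matrix whose
unstable zeros obey a density condition. That condition is automatic for
finite-dimensional, delay and parabolic models. Suppose the plant has a
synergistic Lyapunov function and feedback pair, or can merely be steered
near the target from every state. Then the cascade can be made globally
asymptotically and locally exponentially stable if and only if its
linearization passes the Hautus test. The hybrid controller measures only
the plant state and is semiglobally robust to small disturbances and
noise. Counterexamples show that neither bounded motions nor
controllability of the linearization can be dropped. The 3D pendulum
serves as a running example.
\end{abstract}

\section{Introduction}

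A hybrid feedback can stabilize a point globally on a manifold where no
continuous feedback can. Its control signal jumps, however, and in
practice that signal is the output of an actuator with dynamics of its
own. One would like to know which actuators preserve global
stabilizability.

Mayhew, Sanfelice and Teel \cite{MST} treat the integrator. From a
synergistic Lyapunov function and feedback (SLFF) pair with a positive
synergy gap, they build such a pair for the plant preceded by an
integrator. Other hybrid backstepping designs, such as \cite{SAP,WT},
also use an integrator or a strict-feedback structure.

For continuous feedback, backstepping is known to pass through a linear
block that is right invertible and weakly minimum phase \cite{SKS,KKK}.
Unstable zeros can make global stabilization impossible \cite{SKS,BM}.
They are admitted in \cite{SAT} when the driven system is already stable,
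under conditions that relate them to the growth of the interconnection.
Infinite-dimensional actuators have been compensated for nonlinear plants
one type at a time: delays in \cite{Krstic}, waves in \cite{BLK}, and
diffusion in \cite{IGDR}; see the survey \cite{survey}. These designs
start from a continuous stabilizer of the plant and use the actuator
state. In finite dimensions, asymptotic controllability implies robust
hybrid stabilizability \cite{PGT}, but controllability of the cascade is
exactly what an unstable zero can destroy.

We show that, for a class of plants that includes the 3D pendulum, the
only obstruction left is the linear one. The target may be unstable, and
the actuator may have infinitely many unstable zeros.

The difficulty is a circularity. An actuator with unstable zeros can
reproduce a given signal and then settle only if it has been prepared in
advance. This is the preactuation of stable inversion \cite{DCP}. But the
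preparation moves the plant, and so changes the signal that is needed.
Preparing earlier makes the preparation smaller, yet gives the drift more
time to amplify it. A fixed-point argument is not available, because the
required signal need not depend continuously on the state. We break the
circle by visiting the target twice. During the first visit the actuator
is prepared for the second, and the effect of this preparation on the
plant is cancelled exactly.

The results are as follows, under the assumptions of
Section~\ref{sec:setup}.

$\bullet$ The Hautus test is necessary and sufficient for local
exponential stabilization of the cascade. This part is classical in
method. See Section~\ref{sec:linear}.

$\bullet$ If the test is passed and the plant can be steered near the
target from every state, then this can also be done through the actuator,
leaving the actuator almost at rest. This is the main step. See
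Section~\ref{sec:steer}.

$\bullet$ Under the same conditions, any linear controller that
stabilizes the linearized cascade extends to a global hybrid stabilizer
that measures only the plant state. This is our main result,
Theorem~\ref{thm:main} in Section~\ref{sec:hybrid}.

$\bullet$ The result fails if bounded motions are weakened to forward
completeness, or a controllable linearization to a stabilizable one. See
Section~\ref{sec:sharp}.

These are existence results. Unlike the backstepping designs cited above,
they give no closed-form feedback. The controller uses a timer and
resets, and we do not estimate its transients or robustness margins.

{\em Notation and terminology:}
We write $|\cdot|$ for Euclidean and Hilbert space norms, $\|\cdot\|_I$
for the norm of $L^2(I)$, and $\|\cdot\|$ when $I=(0,\infty)$. The open
right half-plane is $\C_+$, with Hardy spaces $H^2$ and $H^\infty$. The
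Laplace transform of $f$ is $\hat f$, convolution is $*$, and
$\partial=d/dt$. The set $\T$ consists of the smooth functions $\R\to\R$
with compact support in $[0,\infty)$. Zeros are counted with
multiplicity. Solutions of hybrid systems are understood as in
\cite{GST}; we omit the jump counter.

\section{Plants and actuators}
\label{sec:setup}

\subsection{Plants with bounded motions}

The plant is
\begin{equation}
\dot z=\phi(z)+\psi(z)\omega,\qquad z\in M,\quad \omega\in\R^m .
\label{eq:plant}
\end{equation}
Here $M$ is a smooth $n$-dimensional submanifold of $\R^N$, without
boundary and closed as a subset. The drift $\phi$ and the columns of
$\psi$ are smooth vector fields on $M$. The target is $0\in M$, and
$\phi(0)=0$. Inputs are locally integrable, and $z(t;z_0,\omega)$ is the
solution from $z_0$. The orthogonal projection $\Pi$ onto
$T_0M\cong\R^n$ is a chart near $0$. Let $(A,B)$ be the linearization of
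\eqref{eq:plant} at $(0,0)$ in this chart. We assume:

\smallskip\noindent
{\bf (P1)} For each $R>0$ there is $R'>0$ such that $|z(t)|\le R'$
whenever $|z(0)|\le R$ and $\int_0^t|\omega|\le R$.

\smallskip\noindent
{\bf (P2)} The pair $(A,B)$ is controllable.

\smallskip
Condition (P1) is a bounded-energy, bounded-state property, cf.\
\cite{ASW}, and it implies forward completeness. It holds if $M$ is
compact. It also holds if a proper $C^1$ function $H\ge0$ satisfies
$\dot H\le c(1+H)|\omega|$. The energy of a conservative or damped
mechanical system with compact configuration space and force inputs is
such a function, however few the inputs.

The plant is {\em steerable} if for each $z_0\in M$ and $\delta>0$ there
are $T>0$ and an input $\omega$ with $|z(T;z_0,\omega)|<\delta$. A plant
that has an SLFF pair on $Q\times M$, with attractor in $Q\times\{0\}$,
is steerable: the closed loop of \cite[Thm.~2]{MST} generates the inputs.

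\begin{example}[3D pendulum]
\label{ex:pend}
The model used in \cite{MST} is
\[
\dot\Gamma=\Gamma\times\Omega,\qquad
J\dot\Omega=J\Omega\times\Omega+\nu\times\Gamma+\omega,
\]
with $(\Gamma,\Omega)\in\mathbb{S}^2\times\R^3$ and torque $\omega$. We
have absorbed the weight into $\nu\ne0$. The target, to be translated to
the origin, is the inverted position $\Gamma_*=-\nu/|\nu|$, $\Omega=0$.
The energy $H=\frac12\Omega^\top J\Omega-\nu^\top\Gamma+|\nu|$ satisfies
$\dot H=\Omega^\top\omega$, which gives (P1). Full actuation gives (P2).
An SLFF pair is constructed in \cite[Ex.~3]{MST}, so the plant is
steerable. \eoe
\end{example}

\subsection{Linear actuators}

The signal $\omega$ is the output of a real, causal, time-invariant
linear system with command $u\in\R^m$ and state $\xi$ in a Hilbert space.

\smallskip\noindent
{\bf (A1)} The actuator is an exponentially stable $L^2$-well-posed
linear system \cite{Staffans}, and its transfer matrix $G$ satisfies
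$\det G\not\equiv0$.

\smallskip
We use the following standard consequences. For locally square integrable
$u$, the state is continuous in time and $\omega=\omega^0+\G u$, where
$\omega^0$ is the free response from $\xi(0)$ and
$\widehat{\G u}=G\hat u$. There are $c_a,\alpha>0$ such that $G$ is
bounded and holomorphic on $\re s>-\alpha$, and
\begin{align}
|\xi(t)|&\le c_ae^{-\alpha t}|\xi(0)|
 +c_a\|e^{-\alpha(t-\cdot)}u\|_{(0,t)},\label{eq:state}\\
\|e^{\alpha\,\cdot}\,\omega^0\|&\le c_a|\xi(0)|.\label{eq:free}
\end{align}
Stability may come from an inner loop. For instance, the integrator of
\cite{MST} becomes $\dot\omega=-\omega+u$.

The {\em unstable zeros} are the zeros of $\det G$ in $\C_+$. We do not
restrict their location, only their density.

\smallskip\noindent
{\bf (A2)} There is a nonzero $k\in\T$ such that $\hat k/\det G$ has no
pole in $\C_+$.

\begin{proposition}
\label{prop:density}
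{\em Under (A1), each of the following implies (A2).

(a) The unstable zeros $\lambda$ satisfy $\sum1/|\lambda|<\infty$.

(b) $G$ extends holomorphically, with at most polynomial growth, to a
sector $|\arg s|<\theta$ with $\pi/2<\theta<\pi$.

(c) $\det G$ is a quotient of Laplace transforms of real, compactly
supported distributions.

\noindent Moreover, (A2) is preserved by series connection.}
\end{proposition}

Case (a) covers finite-dimensional actuators and all actuators without
unstable zeros. Case (b) covers analytic semigroups, hence parabolic
equations in any space dimension. Case (c) covers retarded and neutral
systems with bounded delays, and networks of uniform strings with
boundary inputs and outputs.

\section{The linear test}
\label{sec:linear}

The Hautus test for the linearized cascade is
\begin{equation}
\rank\,[\,\lambda I-A\quad BG(\lambda)\,]=n
\qquad\text{whenever }\re\lambda\ge0 .
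\label{eq:hautus}
\end{equation}
If $m=1$ and (P2) holds, it says that $G$ does not vanish at any
eigenvalue of $A$ in the closed right half-plane.

In closed loop, the plant receives $\omega+d$ and the controller reads
$y=z+e\in\R^N$. The disturbance $d$ is locally integrable, the error $e$
is continuous, and their size is
\[
\Delta:=\sup_{t\ge0}\int_t^{t+1}|d|+\sup_{t\ge0}|e(t)|.
\]
Consider a finite-dimensional controller
\begin{equation}
\dot p=A_cp+B_c\Pi y,\qquad u=C_cp,
\label{eq:linear}
\end{equation}
and put $x=(z,\xi,p)$ and $|x|=|z|+|\xi|+|p|$. The loop has unique local
solutions, by a contraction argument for $(z,p)$ on short intervals. We
call \eqref{eq:linear} a {\em local stabilizer} if the unperturbed loop
is exponentially stable when \eqref{eq:plant} is replaced by its
linearization.

\begin{proposition}
\label{prop:local}
{\em Suppose (A1) holds.

(a) If \eqref{eq:hautus} holds, a local stabilizer exists.

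(b) For each local stabilizer there are $r_0\in(0,1]$, $c_0\ge1$ and
$\gamma>0$ such that, in the nonlinear loop, $|x(0)|+\Delta\le r_0$
implies
\begin{equation}
|x(t)|\le c_0\bigl(e^{-\gamma t}|x(0)|+\Delta\bigr)\qquad\forall t\ge0.
\label{eq:liss}
\end{equation}

(c) Suppose there are $c,\gamma>0$ such that, for $\xi(0)=0$ and each
small $z(0)$, some command $u$ gives
$|z(t)|+|u(t)|\le ce^{-\gamma t}|z(0)|$ for all $t\ge0$ in the
unperturbed cascade. Then \eqref{eq:hautus} holds.}
\end{proposition}

\section{Steering through unstable zeros}
\label{sec:steer}

In this section (P1), (P2), (A1), (A2) and \eqref{eq:hautus} are in
force.

\subsection{Compatible signals}

On $\C_+$ we can write
\begin{equation}
\det G=e^{-hs}\,\Bl\,O,
\label{eq:factor}
\end{equation}
where $h\ge0$, $\Bl$ is the Blaschke product of the unstable zeros, and
$O\in H^\infty$ is outer; see Section~\ref{app:facts}. A signal
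$\omega\in\T^m$ is {\em compatible} if it vanishes on $[0,h]$ and
$G^{-1}\hat\omega$ has no pole in $\C_+$. The compatible signals form a
vector space $\Sc$ that is invariant under right shifts.

Shift the function $k$ of (A2) so that it vanishes on $[0,h]$. Since
$G^{-1}\hat k=(\hat k/\det G)\adj G$,
\begin{equation}
k*w\in\Sc\qquad\forall w\in\T^m .
\label{eq:kw}
\end{equation}

The actuator can produce compatible signals to any accuracy, over the
whole half-line.

\begin{lemma}
\label{lem:realize}
{\em For each $\omega\in\Sc$ and $\delta>0$ there is $u\in\T^m$ with
$\|\G u-\omega\|<\delta$.}
\end{lemma}

Near the target, a compatible signal can cancel any small input exactly.

\begin{lemma}
\label{lem:pin}
{\em There are $b>1$ and $r>0$, with $k$ supported in $[0,b-1]$, for
which the following holds. If $z_0\in M$, $|z_0|<r$ and
$\|v\|_{(0,b)}<r$, then some $\sigma\in\Sc$ supported in $[0,b]$ gives
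$z(b;z_0,v+\sigma)=0$.}
\end{lemma}

Fix these $b$ and $r$. Up to a small error, a signal can be made
compatible in two ways. One can change its end, possibly by a great deal.
Or one can precede it, long in advance, by a small signal of the fixed
duration $b$.

\begin{lemma}
\label{lem:twoways}
{\em Let $v\in\T^m$ vanish on $[0,b]$, and let $\delta>0$. There is
$\tilde v\in\T^m$ with $\|\tilde v-v\|<\delta$ such that:

(a) for each $T>0$, some element of $\Sc$ equals $\tilde v$ on $[0,T]$;

(b) for each $T>0$ there is $\chi_T\in\T^m$, supported in $[0,b]$, with
$\chi_T+\tilde v(\cdot-T)\in\Sc$, and $\|\chi_T\|\to0$ as $T\to\infty$.}
\end{lemma}

\subsection{Two visits to the target}

\begin{theorem}
\label{thm:steer}
{\em Suppose (P1), (P2), (A1), (A2) and \eqref{eq:hautus} hold and the
plant is steerable. For each $z_0\in M$ and $\eta>0$ there is a
continuous command $u$ such that the solution of the cascade from
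$(z,\xi)=(z_0,0)$ satisfies $|z(t)|+|\xi(t)|<\eta$ for all large $t$.}
\end{theorem}

The proof first brings the plant to the target using
Lemma~\ref{lem:twoways}(a). The end of that signal throws the plant away
again. By (P1), the motion that follows returns arbitrarily late to the
vicinity of some point $z_\infty$. We choose an input that steers
$z_\infty$ near the target and prepare it, by
Lemma~\ref{lem:twoways}(b), during the first visit. Lemma~\ref{lem:pin}
removes the effect of the preparation on the plant. The motion between
the two visits is therefore the predicted one, however sensitive it is.

\section{Hybrid feedback for the cascade}
\label{sec:hybrid}

The controller combines a local stabilizer with open-loop maneuvers, as
in the throw-and-catch strategy of \cite{ST}. A waiting mode takes the
place of a measurement of $\xi$.

Its data are a local stabilizer \eqref{eq:linear}, a threshold $r_1>0$,
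and a finite or infinite list of maneuvers $j=1,2,\dots$. Maneuver $j$
has a center $z_j\in M$, a radius $\varepsilon_j\in(0,1]$, a waiting time
$\theta_j\ge0$, a duration $T_j\ge1$ and a continuous command
$u_j:[0,T_j]\to\R^m$. Each bounded set contains $z_j$ for only finitely
many $j$.

The state consists of a mode $q$, a timer $\tau\ge0$ and the vector $p$.
Every jump resets $\tau$ and $p$ to zero.

\smallskip
$\bullet$ {\em Local mode} ($q=0$, $\tau=0$). The controller flows
according to \eqref{eq:linear} while $|y|+|p|\le r_1$. It may jump to
$q=-1$ when $|y|+|p|\ge r_1$.

$\bullet$ {\em Waiting mode} ($q=-1$, $p=0$). Here $u=0$ and
$\dot\tau=1$. The controller may jump to $q=j\ge1$ when
\begin{equation}
|y-z_j|\le2\varepsilon_j\quad\text{and}\quad\tau\ge\theta_j .
\label{eq:launch}
\end{equation}
It may flow unless both inequalities are strict for some $j$.

$\bullet$ {\em Maneuver modes} ($q=j\ge1$, $p=0$, $\tau\le T_j$). Here
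$u=u_j(\tau)$ and $\dot\tau=1$. The controller jumps to $q=0$ at
$\tau=T_j$.

\smallskip
Write $X=(x,q,\tau)$ and $|X|=|x|+|q|+\tau$.

\begin{theorem}
\label{thm:main}
{\em Suppose (P1), (P2), (A1) and (A2) hold. The following are
equivalent.

(i) The plant is steerable and \eqref{eq:hautus} holds.

(ii) There are a controller of the above form and $c_0,\gamma>0$ with the
following properties. Maximal solutions exist for all $t\ge0$ and jump
finitely often in bounded time. For each $R>0$ there are
$C_R,\Delta_R>0$ such that every solution with $|X(0)|\le R$ and
$\Delta\le\Delta_R$ satisfies
\begin{equation}
|X(t)|\le C_R\,e^{-\gamma t}|X(0)|+c_0\Delta\qquad\forall t\ge0 .
\label{eq:main}
\end{equation}

When (i) holds, any local stabilizer can be used in (ii), and finitely
many modes suffice if $M$ is compact.}
\end{theorem}

For $\Delta=0$, \eqref{eq:main} gives uniform global asymptotic stability
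and local exponential stability of $X=0$. The necessity of (i) does not
depend on the form of the controller: steerability is plainly needed, and
Proposition~\ref{prop:local}(c) applies to arbitrary commands. For a
plant with an SLFF pair, (i) reduces to \eqref{eq:hautus}.

\begin{example}[3D pendulum]
In Example~\ref{ex:pend}, the eigenvalues of $A$ are $0$, $\pm\lambda_1$
and $\pm\lambda_2$, where $\lambda_i>0$ and the $\lambda_i^2$ are the
nonzero eigenvalues of $|\nu|J^{-1}(I-\Gamma_*\Gamma_*^\top)$. Let each
torque be produced by a scalar actuator $g$ satisfying (A1) and (A2).
Then (ii) holds if and only if
\[
g(0)\,g(\lambda_1)\,g(\lambda_2)\ne0 .
\]
For instance, connect an all-pass filter, an echo, a delay and a lossy
heat-conducting rod in series:
\[
g(s)=\frac{1-s}{1+s}\cdot
\frac{(1+2e^{-s})\,e^{-Ls}}{\sqrt{s+1}\,\sinh\sqrt{s+1}} .
\]
This actuator has infinitely many unstable zeros, and it satisfies (A2)
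by Proposition~\ref{prop:density}. For every $L\ge0$, the inverted
position is globally stabilizable through it, provided that
$\lambda_1\ne1$ and $\lambda_2\ne1$. \eoe
\end{example}

\section{Limits of the result}
\label{sec:sharp}

Both examples below use $G(s)=(s-1)/(s+1)^2$, realized as
\[
\dot\xi_1=\xi_2,\qquad \dot\xi_2=-\xi_1-2\xi_2+u,\qquad
\omega=\xi_2-\xi_1 .
\]
Note that $\dot\xi_1=\xi_1+\omega$. In both, the plant is steerable and
\eqref{eq:hautus} holds, yet from some initial state no command drives
the cascade to the origin.

\begin{example}[Unbounded motions]
Let $\dot z=z+\tanh z+\omega$ on $\R$. This plant is forward complete,
feedback linearizable and satisfies (P2). Also $A=2$ and $G(2)\ne0$. The
difference $w=z-\xi_1$ obeys $\dot w=w+\tanh z$. If $w(0)>1$, then
$w(t)\to\infty$ for every command. \eoe
\end{example}

\begin{example}[Uncontrollable linearization]
On the circle, with target $\vartheta=0$, let
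\[
\dot\vartheta=-\sin\vartheta-(1-\cos\vartheta)\,\omega .
\]
Compactness gives (P1), and $(A,B)=(-1,0)$ is stabilizable. Zero input
steers every $\vartheta\ne\pi$ to the target, and a short push moves
$\vartheta$ off $\pi$. The variable $w=\cot(\vartheta/2)$ obeys
$\dot w=w+\omega$. Starting from $\vartheta=\pi$ and $\xi=0$, we get
$w\equiv\xi_1$. Hence convergence of $\vartheta$ to the target forces
$|\xi_1|\to\infty$. \eoe
\end{example}

We do not know whether (A2) can be removed.

\section{Appendices}

\subsection{Standard facts}
\label{app:facts}

(F1) Let $f$ be smooth and compactly supported, with $\hat f(\lambda)=0$.
Then $t\mapsto\int_{-\infty}^te^{\lambda(t-s)}f(s)\,ds$ is smooth, is
supported in the convex hull of the support of $f$, and has transform
$\hat f/(s-\lambda)$. Repeating this, whenever $P$ is a polynomial and
$\hat f/P$ is entire, $\hat f/P$ is the transform of such a function,
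which we denote by $f_P$. It satisfies $P(\partial)f_P=f$, and it is real
if $f$ and $P$ are.

(F2) For $a\ge0$, the Laplace transform maps $L^2(a,\infty)$ onto
$e^{-as}H^2$, isometrically up to a constant factor (Paley--Wiener).

(F3) A nonzero function in $H^2$ or $H^\infty$ that is holomorphic across
the imaginary axis is a product $e^{-as}\Bl O$ of a delay, a Blaschke
product and an outer function. The inner divisors of $e^{-as}\Bl$ that
have no zeros are the unimodular multiples of $e^{-a's}$, $0\le a'\le a$.
A function in $H^\infty$ that vanishes at the zeros of a Blaschke product
is divisible by it in $H^\infty$. If $O\in H^\infty$ is outer, then
$OH^2$ is dense in $H^2$. See \cite[Ch.~II]{Garnett}.

(F4) A nonzero closed subspace of complex $L^2(0,\infty)$ that is
invariant under right shifts has Laplace image $\Theta H^2$ for an inner
function $\Theta$ (Beurling--Lax, \cite{Lax}).

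(F5) For a forward complete affine system \eqref{eq:plant}, the map
$(z_0,\omega)\mapsto z(T;z_0,\omega)$ is continuous on $M\times L^1(0,T)$
and $C^1$ on $M\times L^2(0,T)$. Its derivative is given by the
linearized equation.

\subsection{Proof of Proposition \ref{prop:density}}

The unstable zeros are symmetric about the real axis. They have no finite
accumulation point, because $\det G$ is holomorphic on $\re s>-\alpha$.

Part (a) is classical \cite{Redheffer}; here is a construction. For each
unstable zero $\lambda$, let $a=2/|\lambda|$ and
\[
F_\lambda(s)=\Bigl(1-\frac{s^2}{\lambda^2}\Bigr)
\Bigl(\frac{\sinh as}{as}\Bigr)^2 .
\]
This is the transform of a distribution supported in $[-2a,2a]$. It is
bounded by $1$ on the imaginary axis, because
$(1+t^2/4)\sin^2t\le t^2$ for real $t$. Since
$F_\lambda=1+O(|s|^2/|\lambda|^2)$, the product $F=\prod F_\lambda$
converges locally uniformly, and $F(0)=1$. Let $S=\sum4/|\lambda|$, and
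take a nonzero $\rho\in\T$ supported in $[S,S+1]$. The partial products,
multiplied by $\hat\rho$, are transforms of smooth functions supported in
$[0,2S+1]$. By dominated convergence on the imaginary axis, these
functions converge with all derivatives to some $k\in\T$ with
$\hat k=\hat\rho F$. This gives (A2).

For (b), let $\kappa=\pi/(2\theta)<1$. The function $\det G/(1+s)^l$ is
bounded on the sector for some $l$, and $s\mapsto s^\kappa$ maps the
sector onto $\C_+$. The Blaschke condition gives
$\sum\re(\lambda^\kappa)/(1+|\lambda|^{2\kappa})<\infty$. For
$\lambda\in\C_+$ we have
$\re(\lambda^\kappa)\ge\cos(\kappa\pi/2)|\lambda|^\kappa$. Hence
$\sum|\lambda|^{-\kappa}<\infty$, and (a) applies.

For (c), the numerator vanishes at the unstable zeros, so we mollify and
shift it to obtain $k$. For a series connection, convolve the two
functions $k$. \eop

\subsection{Proof of Proposition \ref{prop:local}}

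Throughout, $z$ is written in the chart $\Pi$.

(a) We follow the usual coprime factorization argument
\cite[Ch.~9]{CZ}. Choose $\beta\in(0,\alpha)$ so that $A$ has no
eigenvalue with $-\beta\le\re s<0$. Let $\mathfrak A$ be the algebra of
functions that are holomorphic on $\re s>-\beta$ and continuous on its
closure, including $\infty$. It is a copy of the disc algebra. The
matrices
\[
U=\frac{sI-A}{s+\alpha},\qquad V=\frac{BG(s)}{s+\alpha}
\]
have entries in $\mathfrak A$, with $U(\infty)=I$ and $V(\infty)=0$. By
\eqref{eq:hautus}, the $n\times n$ minors of $[U\ V]$ have no common
zero, so they generate $\mathfrak A$ as an ideal. Cramer's rule then
gives matrices $Y_1,Y_2$ over $\mathfrak A$ with $UY_1+VY_2=I$. In
particular $Y_1(\infty)=I$.

Average $Y_i(s)$ with $\overline{Y_i(\bar s)}$ and approximate uniformly
by real rational matrices over $\mathfrak A$, keeping $Y_1(\infty)=I$.
Then divide $Y_2$ by $1+\epsilon s$. For small $\epsilon>0$ this changes
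$VY_2$ little, because $V(\infty)=0$. Now $Y_1-I$ and $Y_2$ are strictly
proper, and $W=UY_1+VY_2$ is invertible over $\mathfrak A$.

Take a joint realization $Y_1-I=E_1(sI-F)^{-1}B_c$,
$Y_2=E_2(sI-F)^{-1}B_c$, with the spectrum of $F$ in $\re s<-\beta$. Use
the controller
\[
\dot p=Fp+B_cw,\qquad w=z-E_1p,\qquad u=-E_2p ,
\]
which has the form \eqref{eq:linear}. The linear loop defines a strongly
continuous semigroup, so its solutions have Laplace transforms. They
satisfy
\[
W\hat w=\frac{z(0)+B\hat\omega^0}{s+\alpha}
-(UE_1+VE_2)(sI-F)^{-1}p(0).
\]
By \eqref{eq:free} and (F2), $\|e^{\beta\,\cdot}w\|\le c|x(0)|$. The same
kind of bound follows in turn for $p$, $z$, $u$, $\omega$, $\dot p$ and
$\dot z$. Hence $e^{\beta t}(|z(t)|+|p(t)|)\le c'|x(0)|$, and
\eqref{eq:state} gives the corresponding bound for $\xi$.

(b) Near the target,
\begin{equation}
\dot z=Az+B\omega+g,\qquad |g|\le c\,(|z|^2+|z||\omega|+|d|).
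\label{eq:rem}
\end{equation}
Let $\Phi$ be the semigroup of the linear loop, and fix $T$ such that
$\Phi(T)$ has norm at most $1/4$. By superposition,
\[
x(t)=\Phi(t)x(0)+\int_0^t\Phi(t-s)\bigl(g(s),0,B_c\Pi e(s)\bigr)\,ds .
\]
Put $\mu(t)=\max_{[0,t]}|x|$. For $t\le T$, (A1) gives
$\int_0^t|\omega|\le c\mu(t)$, where $c\ge1$ now denotes a constant that
depends on $T$. So the integral term is at most $c(\mu(t)^2+\Delta)$, and
\[
\mu(t)\le c(|x(0)|+\Delta)+c\mu(t)^2
\]
as long as \eqref{eq:rem} applies. If $|x(0)|+\Delta$ is small,
continuity of $\mu$ gives $\mu(T)\le2c(|x(0)|+\Delta)$. It follows that
$|x(T)|\le\frac12|x(0)|+c'\Delta$. Iterating yields \eqref{eq:liss}.

(c) Let a row vector $\ell$ satisfy $\ell A=\lambda\ell$ and
$\ell BG(\lambda)=0$, with $\re\lambda\ge0$. For the given commands and
$0<\gamma'<\min\{\alpha,\gamma\}$, we have
$\|e^{\gamma'\cdot}\omega\|=O(|z(0)|)$ and
$\hat\omega(\lambda)=G(\lambda)\hat u(\lambda)$. Integrating the
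derivative of $e^{-\lambda t}\ell z(t)$ and using \eqref{eq:rem} gives
\[
-\ell z(0)=\int_0^\infty e^{-\lambda t}\ell g(t)\,dt=O(|z(0)|^2).
\]
This holds for all small $z(0)$, so $\ell=0$. \eop

\subsection{Proof of Lemma \ref{lem:realize}}

Since $\omega$ vanishes on $[0,h]$, the vector $e^{hs}(\adj G)\hat\omega$
is bounded on $\C_+$. It equals $e^{hs}(\det G)\,G^{-1}\hat\omega$, so it
vanishes at the unstable zeros. By (F3),
\[
f:=e^{hs}(\adj G)\hat\omega/\Bl\in(H^\infty)^m ,
\]
and \eqref{eq:factor} gives $Gf=O\hat\omega$.

Let $\rho\in\T$. By (F3), there are $o_i\in H^2$ with $Oo_i\to\hat\rho$
in $H^2$. Then $fo_i\in(H^2)^m$, and since $\hat\omega$ is bounded,
\[
G\,(fo_i)=Oo_i\,\hat\omega\to\hat\rho\,\hat\omega
\quad\text{in }(H^2)^m .
\]
Thus $\rho*\omega$ lies in the closure of $\G(L^2)$. Letting $\rho$ run
through an approximate identity shows that $\omega$ does too. Finally,
$\G$ is real and bounded on $L^2$, and $\T$ is dense in real
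$L^2(0,\infty)$. So the approximating commands can be taken in $\T^m$.
\eop

\subsection{Proof of Lemma \ref{lem:pin}}

We first show that the map
\[
\mathcal L:\Sc\to\R^n,\qquad
\mathcal L\omega=\int_0^\infty e^{-At}B\omega(t)\,dt ,
\]
is onto. Shifting $\omega$ by $t\ge0$ multiplies $\mathcal L\omega$ by
$e^{-At}$, so the range is $A$-invariant. If the range is proper, it is
annihilated by a left eigenvector $\ell\ne0$, with $\ell A=\lambda\ell$.
Then
\begin{equation}
\ell B\,\hat\omega(\lambda)=0\qquad\forall\omega\in\Sc .
\label{eq:annih}
\end{equation}
This extends to complex-valued compatible signals, whose real and
imaginary parts lie in $\Sc$ because $G$ is real.

Let $l\ge0$ be the order of the zero of $\hat k$ at $\lambda$. Use (F1)
to define $k_1$ by $\hat k_1=\hat k/(s-\lambda)^l$. Then
$\hat k_1(\lambda)\ne0$, $k_1$ vanishes on $[0,h]$, and $G^{-1}\hat k_1$
has no pole in $\C_+\setminus\{\lambda\}$.

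Suppose $\re\lambda\le0$. Then $k_1a$ is compatible for every $a\in\C^m$.
So \eqref{eq:annih} gives $\ell B=0$, contrary to (P2).

Suppose $\re\lambda>0$. Given $a\in\C^m$, let $\pi$ be the Taylor
polynomial of degree $l$ of $Ga/\hat k_1$ at $\lambda$, and put
$\omega=\pi(\partial)k_1$. Then
\[
\hat\omega(s)=G(s)a+O\bigl((s-\lambda)^{l+1}\bigr).
\]
The pole of $G^{-1}$ at $\lambda$ has order at most $l$, because
$G^{-1}\hat k$ is holomorphic there. Hence $\omega$ is compatible, and
\eqref{eq:annih} gives $\ell BG(\lambda)a=0$. As $a$ is arbitrary, this
contradicts \eqref{eq:hautus}.

So there is an $m\times n$ matrix $\Lambda$ with columns in $\Sc$ and
$\mathcal L\Lambda=I$. Choose $b$ so that $\Lambda$ and $k$ are supported
in $[0,b-1]$. By (F5), the map
\[
(z_0,v,a)\mapsto z(b;z_0,v+\Lambda a),\qquad a\in\R^n,
\]
is $C^1$. It vanishes at $(0,0,0)$, where its derivative in $a$ is the
invertible matrix $e^{Ab}$. The implicit function theorem gives $r$, with
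$\sigma=\Lambda a$. \eop

\subsection{Proof of Lemma \ref{lem:twoways}}

Let $\mathcal P$ be the set of real monic polynomials $P$ that have all
their roots in $\C_+$ and for which $\hat k/P$ is entire. It contains $1$
and is closed under least common multiples. If $P$ divides
$P'\in\mathcal P$, then $k_P*w=k_{P'}*(P'/P)(\partial)w$. Therefore
\[
\mathcal K=\{k_P*w:\ P\in\mathcal P,\ w\in\T\}
\]
is a vector space. It is invariant under right shifts, and its closure in
$L^2$ contains every $k_P$.

By (F4), the closed complex span of $\mathcal K$ has Laplace image
$\Theta H^2$, where $\Theta$ divides the inner factor of every
$\hat k/P$. Each zero of $\hat k$ in $\C_+$ is removed by some
$P\in\mathcal P$, so $\Theta$ has no zeros. The entire function $\hat k$
factors as in (F3). Its delay is at most $b$, by (F2), because $k\ne0$ is
supported in $[0,b]$. Thus $\Theta$ is a multiple of $e^{-a's}$ with
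$a'\le b$, and the closed span contains $L^2(b,\infty)$.

Taking real parts, and a common $P$ for the $m$ components of $v$, we
obtain $P\in\mathcal P$ and $w\in\T^m$ such that
\[
\tilde v:=k_P*w\quad\text{satisfies}\quad\|\tilde v-v\|<\delta .
\]

(a) Let $w_1$ solve $P(\partial)w_1=w$ and vanish for $t\le0$. Then
$k*w_1=\tilde v$. Cut $w_1$ off smoothly after time $T$ to obtain
$w_2\in\T^m$. The signal $k*w_2$ lies in $\Sc$ by \eqref{eq:kw}, and it
equals $\tilde v$ on $[0,T]$.

(b) For a compactly supported $f$, list the derivatives of $\hat f$ at
each root of $P$, of all orders below the multiplicity of that root. The
functions $t^ie^{-\lambda t}$ involved are linearly independent on
$[0,1]$. So this list can be prescribed freely, by a linear right inverse
with values in the smooth complex functions supported in $[0,1]$.

The transform of $w(\cdot-T)$ is $e^{-sT}\hat w$. Its list tends to zero
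as $T\to\infty$, because the roots of $P$ lie in $\C_+$. Hence there are
smooth $f_T$, supported in $[0,1]$ and with $\|f_T\|\to0$, such that $P$
divides the transform of $f_T+w(\cdot-T)$. Since $P$ and $w$ are real, we
may replace $f_T$ by its real part. By (F1),
$f_T+w(\cdot-T)=P(\partial)w_T$ for some $w_T\in\T^m$. Then
\[
k_P*f_T+\tilde v(\cdot-T)=k*w_T\in\Sc .
\]
The signal $\chi_T=k_P*f_T$ is supported in $[0,b]$ and tends to zero in
$L^2$. \eop

\subsection{Proof of Theorem \ref{thm:steer}}

We use steerability in the following form.

\smallskip\noindent
{\bf (S)} For each $\bar z\in M$ and $\delta>0$ there are $\bar t>b$, a
signal $v\in\T^m$ supported in $[b,\bar t\,]$, and $\delta'\in(0,\delta)$
such that $|z(\bar t;z',\omega)|<\delta$ whenever $|z'-\bar z|<\delta'$
and $\|\omega-v\|_{(0,\bar t)}<\delta'$.

\smallskip
To obtain (S), let the plant drift for time $b$, apply steerability at
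the point reached, smooth the input, and use (F5).

By Proposition~\ref{prop:local}, fix a local stabilizer with constants
$r_0,c_0$. Fix $\epsilon>0$ with $2\epsilon\le r_0$ and
$2c_0\epsilon<\eta$.

{\em Step 1: the first visit.} Apply (S) to $z_0$ with $\delta=r/2$,
obtaining $t_1$, $v_1$ and $\delta_1<r/2$. By
Lemma~\ref{lem:twoways}(a), there is $\omega_1\in\Sc$ with
$\|\omega_1-v_1\|_{(0,t_1+b)}<\delta_1$. Put $I=[t_1,t_1+b]$. Since $v_1$
vanishes on $I$,
\begin{equation}
|z(t_1;z_0,\omega_1)|<r/2,\qquad\|\omega_1\|_I<r/2 .
\label{eq:visit}
\end{equation}
Let $\zeta$ be the solution of \eqref{eq:plant} on $[t_1+b,\infty)$ with
input $\omega_1$ and $\zeta(t_1+b)=0$. It is bounded by (P1), so it has a
limit point $z_\infty\in M$ as $t\to\infty$.

{\em Step 2: preparing the second visit.} Apply (S) to $z_\infty$ with
$\delta=\epsilon$, obtaining $t_2$, $v_2$ and $\delta_2<\epsilon$. Apply
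Lemma~\ref{lem:twoways}(b) to $v_2$ and $\delta_2$, obtaining $\tilde v$
and the signals $\chi_T$. Choose $T>b$ such that $\omega_1$ vanishes
after $t_1+T$ and
\begin{equation}
\|\chi_T\|<r/2,\qquad|\zeta(t_1+T)-z_\infty|<\delta_2 .
\label{eq:chooseT}
\end{equation}
This is possible because $\zeta$ does not depend on $T$. The signal
\[
\omega_2=\chi_T(\cdot-t_1)+\tilde v(\cdot-t_1-T)
\]
is compatible and vanishes before $t_1$. By \eqref{eq:visit} and
\eqref{eq:chooseT}, $\|\omega_1+\omega_2\|_I<r$.

{\em Step 3: cancelling the preparation.} Apply Lemma~\ref{lem:pin} on
$I$. It gives $\sigma\in\Sc$, supported in $[0,b]$, such that
\[
\omega=\omega_1+\omega_2+\sigma(\cdot-t_1)\in\Sc
\]
satisfies $z(t_1+b;z_0,\omega)=0$. On $[t_1+b,t_1+T]$ we have
$\omega=\omega_1$, so the solution coincides with $\zeta$ there. After
$t_1+T$ we have $\omega=\tilde v(\cdot-t_1-T)$. Put $t_3=t_1+T+t_2$. From
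\eqref{eq:chooseT}, (S) and $\|\tilde v-v_2\|<\delta_2$ we get
\begin{equation}
|z(t_3;z_0,\omega)|<\epsilon,\qquad\|\omega\|_{(t_3,\infty)}<\epsilon .
\label{eq:arrive}
\end{equation}

{\em Step 4: the command.} With $t_3$ now fixed, \eqref{eq:arrive} is an
open condition on $\omega\in L^2$, by (F5). So by
Lemma~\ref{lem:realize} it holds for $\G u'$, for some $u'\in\T^m$.

Apply $u'$. From time $t_3$ on, add to it the output $u''$ of the local
stabilizer, started at $p(t_3)=0$. The sum is continuous. Let $\xi'$ and
$\xi''$ be the responses of the actuator to $u'$ and $u''$. For
$t\ge t_3$, the triple $(z,\xi'',p)$ solves the local loop with
disturbance $d=\G u'$ and $e=0$. By \eqref{eq:arrive}, both its initial
size and $\Delta$ are at most $\epsilon$. So \eqref{eq:liss} gives
$|z|+|\xi''|\le2c_0\epsilon<\eta$ for all $t\ge t_3$. Finally,
$\xi'(t)\to0$ by \eqref{eq:state}, since $u'$ has compact support. \eop

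\subsection{Proof of Theorem \ref{thm:main}}

Suppose (ii) holds, and take $\Delta=0$. The closed loop shows that the
plant is steerable. If $|X(0)|$ is small, \eqref{eq:main} forces
$q\equiv0$, so that $u=C_cp$. Then Proposition~\ref{prop:local}(c) gives
\eqref{eq:hautus}.

Now suppose (i) holds. Take any local stabilizer, with constants
$r_0,c_0,\gamma$ from Proposition~\ref{prop:local}(b).

{\em Step 1: the data.} Set
\begin{gather*}
c_1=\frac{c_a|C_c|}{\sqrt{2\alpha}},\qquad
r_1=\frac{r_0}{4(1+c_1)},\qquad \eta=\frac{r_1}{4c_0},\\
c_2=c_1r_1+\frac{c_a}{1-e^{-\alpha}} .
\end{gather*}
By \eqref{eq:state}, all commands issued in the local mode together
contribute at most $c_1r_1$ to $|\xi|$.

By Theorem~\ref{thm:steer}, (F5), \eqref{eq:state} and \eqref{eq:free},
each $\bar z\in M$ has a continuous command of duration at least $1$ and
a radius $\varepsilon\in(0,1]$ with the following property. If
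\begin{equation}
|z-\bar z|\le3\varepsilon,\qquad|\xi|\le\varepsilon,\qquad
\Delta\le\varepsilon
\label{eq:success}
\end{equation}
at the start of the command, then $|z|+|\xi|\le\eta$ at its end.

Cover each compact set $\{z\in M:i\le|z|\le i+1\}$, $i=0,1,\dots$, by
finitely many open balls with centers $\bar z$ in that set and the
corresponding radii $\varepsilon$. This gives the list
$(z_j,\varepsilon_j,T_j,u_j)$, which is finite if $M$ is compact. Choose
$\theta_j\ge0$ with
\begin{equation}
c_ae^{-\alpha\theta_j}(c_2+1)\le\varepsilon_j .
\label{eq:theta}
\end{equation}

{\em Step 2: completeness.} The jump conditions are closed, and flow is
allowed wherever they fail. So a solution can always jump or flow. Call
the part of a solution before its first jump, or between consecutive
jumps, or after its last jump, a {\em phase}. Phases cycle in the order
waiting, maneuver, local. Each maneuver entered by a jump lasts at least
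one time unit, so jumps do not accumulate. The command is bounded in each
phase, so (P1) and \eqref{eq:state} exclude finite escape times.

{\em Step 3: capture.} From now on let $\Delta\le\eta/(2c_0)$. Call a
solution {\em captured} once $q=0$ and $|x|\le\eta$. From then on,
\eqref{eq:liss} gives $|y|+|p|\le3c_0\eta<r_1$. So a captured solution
stays in the local mode and obeys \eqref{eq:liss}.

{\em Step 4: a bound for one phase.} We claim that for each $R$ there are
$R^+$, $L$ and $\Delta^+>0$ with the following property. If a phase
starts with $|X|\le R$ and $\Delta\le\Delta^+$, then within time $L$ the
phase ends or the solution is captured. Moreover $|X|\le R^+$ until then,
including just after the jump.

For a maneuver, only the indices $j\le R$ occur. The claim follows from
(A1) and (P1).

During flow in a local phase, $|z|+|p|\le r_1+\Delta$ and
$|\xi|\le c_ae^{-\alpha t}R+c_1r_1$, where $t$ is counted from the start
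of the phase. So $|x|+\Delta\le r_0$ after a time that depends only on
$R$. If the phase continues, \eqref{eq:liss} gives $|x|\le\eta$ after a
further fixed time.

In a waiting phase, $\xi$ is bounded by \eqref{eq:state}, and
$\int|\omega|\le c_aR/\sqrt{2\alpha}$ by \eqref{eq:free}. By (P1) there
is $R'$, depending only on $R$, such that $|z|\le R'$ as long as
$\int|d|\le1$. Let $\mathcal J$ be the finite set of $j$ with
$|z_j|\le R'+3$. Take
\[
L=1+\max_{j\in\mathcal J}\theta_j,\qquad
\Delta^+<\min\Bigl\{\frac1{L+1},\ \min_{j\in\mathcal J}\varepsilon_j\Bigr\}.
\]
Then $|z|\le R'$ during the first $L$ time units. At each such time,
$|z-z_j|<\varepsilon_j$ for some $j\in\mathcal J$, and hence
$|y-z_j|<2\varepsilon_j$. So flow is impossible once
$\tau>\max_{\mathcal J}\theta_j$, and the phase ends within time $L$. By
\eqref{eq:launch}, the next mode lies in $\mathcal J$. This proves the
claim.

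{\em Step 5: late maneuvers succeed.} Let $|X(0)|\le R$. Whenever
$q\le0$, we have
\begin{equation}
|\xi(t)|\le c_2+K_Re^{-\alpha t},
\label{eq:xibound}
\end{equation}
with $K_R$ depending only on $R$. To see this, use superposition. The
initial state, together with a maneuver already in progress at $t=0$,
contributes the last term. The local phases contribute at most $c_1r_1$.
Each full maneuver contributes at most $\eta\le1$ at its end time $t_i$,
by \eqref{eq:success} with $\xi=0$. It therefore contributes at most
$c_ae^{-\alpha(t-t_i)}$ afterwards. The times $t_i$ are at least one unit
apart, so these terms sum to at most $c_a/(1-e^{-\alpha})$.

Choose an integer $t_R\ge0$ with $K_Re^{-\alpha t_R}\le1$. Consider a
waiting phase that is entered by a jump at a time $t\ge t_R$ and is
followed by maneuver $j$. By \eqref{eq:xibound}, \eqref{eq:state} and
\eqref{eq:theta}, $|\xi|\le\varepsilon_j$ when the maneuver starts. If
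$\Delta\le\varepsilon_j$, then \eqref{eq:launch} gives
$|z-z_j|\le3\varepsilon_j$. So \eqref{eq:success} holds, and the solution
is captured at the end of the maneuver.

{\em Step 6: the estimate.} Each full cycle takes at least one time unit.
So, unless capture comes earlier, the first $3t_R+5$ phases include a
waiting phase and a maneuver as in Step 5. Apply Step 4 that many times.
For small enough $\Delta$, this bounds $|X|$ by some $R^*$, and the
elapsed time by some $L^*$, until capture or the end of these phases.
Both bounds and the threshold for $\Delta$ depend only on $R$. In
particular, only indices $j\le R^*$ occur. Take $\Delta_R>0$ below that
threshold, below $\eta/(2c_0)$, and below $\varepsilon_j$ for all
$j\le R^*$. Then the solution is captured by time $L^*$, and $|X|\le R^*$
until then.

If the solution is captured initially, \eqref{eq:main} follows from
\eqref{eq:liss}. Otherwise $|X(0)|\ge\eta$, and Step 3 gives
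\eqref{eq:main} with
\[
C_R=e^{\gamma L^*}\max\{c_0,\ R^*/\eta\}.
\]
\eop

\end{document}
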